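# A Sharp Threshold for Identifying Mixtures of Unaligned Shapes from Three Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapes are commonly clustered through their spherical harmonic coefficients after being rotated into a standard position. When the noise is too strong for alignment, the number of classes and their mean shapes must be inferred from rotation-invariant moments of the whole sample. We determine, to first order in the band limit $L$, how many classes of star-shaped surfaces three moments can identify. For large $L$, almost every mixture of $K\le L/12-CL^{3/4}$ shapes is determined, up to rotations and labels, among all mixtures of at most $K$ shapes. For $K\ge L/12+C$, almost none is. Below the threshold, with a known noise level $\sigma\ge1$ and a known bound on the shapes, a BIC-type criterion consistently estimates the number of classes, their proportions and their shapes from $D\gg\sigma^6$ cells. This order is necessary, and above the threshold at least of order $\sigma^8$ cells are needed to estimate the mixture.

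## Introduction

The number of distinct shapes in a population of cells is a basic target of cell shape analysis. Mirshahi, Partovi-Nia and Asgharian [1] estimate it by model selection. They expand each surface in spherical harmonics and compare groupings by a criterion called CLUSBIC. Their application first rotates each cell to its principal axes, and their asymptotics let the error in each cell's coefficients vanish. We ask what can be learned when the cells are numerous, noisy and of unknown orientation.

This is a heterogeneous orbit recovery problem. Bandeira et al. [2] showed that such problems require of order $\sigma^{2j}$ observations at high noise, where $j$ is the number of moments needed for identification. They studied the recovery of one spherical function up to finitely many candidates. Bendory et al. [3] proved unique recovery of one generic function given on three concentric shells.

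Much less is known for mixtures. Counting equations bounds the number of classes that three moments can identify [2, 4]. For cyclic shifts and for cryo-electron microscopy, computations led to the conjecture that the count is attained [2]. Existing theorems use higher moments [5], random signals on the circle with far fewer classes than the count allows [6], or several shells [7]. A recent account lists the required order for heterogeneous orbit recovery as unknown [8]. We prove that the count is asymptotically attained, with uniqueness, for functions on a single sphere.

The standard tool is frequency marching, which solves for each harmonic degree from the lower ones [2, 7]. Degree $l$ gives about $l^2/4$ equations in $K(2l+1)$ unknowns, so marching cannot start below $l\approx 8K$. We instead add one class at a time. An argument from the theory of secant varieties [9, 10] shows, roughly, that a loss of rank must grow once it appears. By itself this says nothing here, since the rank is about $L^2$ and there are only about $L/12$ classes. Our main step is a random matrix estimate showing that the loss remains $o(L)$ almost up to the threshold. It combines a rescaling in the spirit of [11] with the tensor flattening method of [12].

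We first describe the model. Section 1 states the results, Section 2 considers the band limit used in [1], and Section 3 concludes. Appendices A and B prove the theorems, and Appendix C proves the lemmas.

## Shape Modelling

Write the radius of a star-shaped surface as $\sum_{l\le L}\sum_{|m|\le l}\beta_{lm}Y_l^m$. Rotations act orthogonally on the coefficient vector $\beta\in\mathbb R^{(L+1)^2}$, whose component of degree $l$ we denote by $\beta_l$. In the linear model of [1] with $\mathbf X^{\mathrm T}\mathbf X$ proportional to the identity, the least squares estimate is $\beta$ plus white Gaussian noise. We therefore observe

$$Y_i=g_i\,\beta^{(z_i)}+\sigma\varepsilon_i,\qquad i=1,\dots,D.$$

The labels $z_i$ are independent, with $\Pr(z_i=k)=\pi_k>0$ for $k=1,\dots,K$. The rotations $g_i\in SO(3)$ are unknown. The $\varepsilon_i$ are independent standard Gaussian vectors, independent of the labels and rotations, and $\sigma$ is known.

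Let $\Theta_K$ be the set of parameters $\theta=(\pi_k,\beta^{(k)})_{k\le K}$, with Lebesgue measure. Two parameters are *equivalent* if they differ by relabelling the classes and rotating each shape separately.

## 1 Shape Clustering without Alignment

### 1.1 Invariant Moments

Put

$$m_j(\theta)=\sum_k\pi_k\int_{SO(3)}(g\beta^{(k)})^{\otimes j}\,dg,\qquad m=(m_1,m_2,m_3).$$

Knowing $m(\theta)$ is the same as knowing $\sum_k\pi_kf(\beta^{(k)})$ for all invariant polynomials $f$ of degree at most three.

**Theorem 1.** *There are absolute constants $C$ and $L_0$ such that, for $L\ge L_0$ and $K\ge1$, almost every $\theta\in\Theta_K$ has the following properties.*

*(a) If $K\le L/12-CL^{3/4}$, then every $\theta'\in\Theta_{K'}$ with $K'\le K$ and $m(\theta')=m(\theta)$ is equivalent to $\theta$. In particular $K'=K$.*

*(b) If $K\ge L/12+C$, then every neighbourhood of $\theta$ contains an inequivalent $\theta'$ with $m(\theta')=m(\theta)$.*

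*Proof.* See Appendix A. □

### 1.2 A Criterion for the Number of Classes

Let $h_j(y)=\mathrm E(y+\sqrt{-1}\,\sigma\varepsilon)^{\otimes j}$ be the Hermite tensor, so that $\mathrm E\,h_j(x+\sigma\varepsilon)=x^{\otimes j}$. Estimate $m_j$ by $\hat m_j=D^{-1}\sum_i\int h_j(gY_i)\,dg$.

Fix $R>0$. Let $\bar\Theta_k$ be the compact set of parameters with $k$ classes, zero proportions allowed, whose shapes have norm at most $R$. With $\nu=D/\sigma^6>1$, define

$$\mathrm{CRIT}(k)=\nu\min_{\theta\in\bar\Theta_k}\|\hat m-m(\theta)\|^2+k(L+1)^2\log\nu .$$

This is the penalty of CLUSBIC, with $\nu$ as the sample size. Let $\hat K$ minimize the criterion over all $k\ge1$, and let $\hat\theta$ be a corresponding minimizer.

### 1.3 Consistency and Sample Size

**Theorem 2.** *Fix $L\ge L_0$ and $K$, and let $D$ and $\sigma\ge1$ vary. Almost every $\theta\in\Theta_K$ has the following properties.*

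*(a) Suppose that $K\le L/12-CL^{3/4}$, that the shapes have norm at most $R$, and that $D/\sigma^6\to\infty$. Then $\Pr(\hat K=K)\to1$, and $\hat\theta\to\theta$ in probability up to equivalence.*

*(b) Suppose that the rotations are uniform and independent of each other and of the labels. There is an inequivalent $\theta'\in\Theta_K$ such that the total variation distance between the two laws of the sample tends to zero whenever $D/\sigma^6\to0$. If $K\ge L/12+C$, then $\theta'$ can be chosen so that this holds whenever $D/\sigma^8\to0$.*

*Proof.* See Appendix B. □

## 2 Application

The HeLa cells in [1] are modelled with $L=12$. Theorem 1 is asymptotic, but the dimension count behind part (b) applies at every band limit. For $L=12$ there are 125 cubic invariants with three distinct degrees, 70 with a repeated degree, 13 quadratic invariants and one linear invariant. These 209 numbers cannot determine the 333 parameters of a generic two-class mixture modulo rotations.

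At that resolution and at high noise, even two unaligned classes therefore require at least of order $\sigma^8$ cells. By Theorem 1, reaching the order $\sigma^6$ takes asymptotically twelve harmonic degrees per class.

## 3 Conclusion

Three moments identify a generic mixture of $(1/12+o(1))L$ star-shaped surfaces, and no more. The exact threshold within the window of width $O(L^{3/4})$ remains open. We do not give an efficient algorithm for minimizing the criterion, and we do not treat the three-coordinate surface model of [1].

## A Proof of Theorem 1

Throughout, $L$ is large and $c,C$ denote positive absolute constants when they are not degrees. We work over $\mathbb C$ until Step 3. *Generic* means outside a proper algebraic subset.

The harmonics of degree $a$ complexify to the space $V_a$ of binary forms of degree $2a$. It is an irreducible representation of $G=PGL_2(\mathbb C)=SO(3,\mathbb C)$, of dimension $d_a=2a+1$. For $A\subseteq\{1,\dots,L\}$, put $V_A=\bigoplus_{a\in A}V_a$ and $n(A)=\dim V_A$.

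A *triple* is a set $e=\{a,b,c\}$ of distinct degrees in $\{1,\dots,L\}$ with $|a-b|\le c\le a+b$. By the Clebsch–Gordan rule, it carries an invariant trilinear form $B_e$, unique up to scale. On powers of linear forms,

$$B_e(p^{2a},q^{2b},r^{2c})=[pq]^{a+b-c}[qr]^{b+c-a}[rp]^{c+a-b},\tag{1}$$

where brackets denote determinants. By irreducibility, $B_e$ is nondegenerate: $B_e(x,\cdot,\cdot)=0$ implies $x=0$, and likewise for the other arguments. If $c=a+b$, then $B_e(x,y,z)$ is the invariant pairing of the product $xy$ with $z$.

We also regard $B_e$ as the cubic $v\mapsto B_e(v_a,v_b,v_c)$. Let $\mathcal B(A)$ be the span of these cubics for $e\subseteq A$, and $N(A)$ its dimension. For a space $W$ of cubics, $\operatorname{rk}W$ is the dimension of $\{df(v):f\in W\}$ at a generic $v$.

The letter $I$ denotes any set with $\{2,\dots,L-2\}\subseteq I\subseteq\{1,\dots,L\}$. We have $N(I)=L^3/12+O(L^2)$.

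**Lemma 1.** *For every $S\subseteq I$, $\;N(I)-N(I\setminus S)\ge(L/12-C)\,n(S)$.*

**Lemma 2.** *Let $M\ge\sqrt L$, and let $W\subseteq\mathcal B(A)$ be a subspace with*

$$\dim W-\dim\big(W\cap\mathcal B(A\setminus S)\big)\ge M\,n(S)\quad\text{for all }S\subseteq A.$$

*Then $\operatorname{rk}W\ge n(A)-CL^2/M^2$.*

**Lemma 3.** *Let $e=\{a,b,a+b\}$ and $\Psi(x,y,z)=\sum_{k\le K}B_e(x^{(k)},y^{(k)},z^{(k)})$. Suppose linear maps satisfy $\Psi(Xx,Yy,Zz)=\Psi(x,y,z)$. Then, up to a common permutation of the $K$ blocks, they are block diagonal with blocks $\lambda_kg_k$, $\lambda_k'g_k$, $\lambda_k''g_k$, where $g_k\in G$ and $\lambda_k\lambda_k'\lambda_k''=1$.*

**Lemma 4.** *Let $F$ be a set of at most $L^{15/8}$ triples. The span of the $B_e$ with $e\subseteq I$ and $e\notin F$ has rank at least $n(I)-3-4|F|/L$.*

Let $T(v)\subseteq\mathbb C^{N(I)}$ be the image of the differential of $(B_e)_{e\subseteq I}$ at $v$. For generic points $v^{(0)},v^{(1)},\dots$, put

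$$U_j=T(v^{(1)})+\dots+T(v^{(j)}),\qquad r_j=\dim\big(T(v^{(0)})+U_j\big)-\dim U_j .$$

The sequence $r_j$ is nonincreasing. The kernel of the differential contains the infinitesimal rotations $\xi v$, $\xi\in\operatorname{Lie}G$. By Lemma 4 with $F=\emptyset$, it generically contains nothing else, and $r_0=n(I)-3$.

**Lemma 5.** *Suppose $r_j=r_{j+1}$ for some $j\ge1$, and put $t=r_0-r_j$. There is a set $F$ of at most $jt$ triples whose deletion lowers the rank of $\mathcal B(I)$ by exactly $t$.*

### Step 1. The tangent spaces are independent

Let $M=\lceil C_1L^{3/4}\rceil$ with $C_1$ a large constant. Assume $K+3M\le L/12-C$, with $C$ from Lemma 1, and put $k=K+M$.

For $A\subseteq I$, let $W_j(A)$ consist of the cubics in $\mathcal B(A)$ whose differentials vanish at $v^{(1)},\dots,v^{(j)}$. Then

$$\dim W_j(A)-\dim W_{j+1}(A)=\operatorname{rk}W_j(A).$$

Since $W_j(I)$ is the annihilator of $U_j$, its rank is $r_j$.

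Choose $A\subseteq I$ maximizing $\dim W_k(A)-Mn(A)$, and put $S=I\setminus A$. By maximality, $W_k(A)$ satisfies the hypothesis of Lemma 2. Hence $\operatorname{rk}W_j(A)\ge n(A)-\delta$ for all $j\le k$, where $\delta=CL^2/M^2$. Using maximality again,

$$N(I)-k\,n(I)\le\dim W_k(I)\le\dim W_k(A)+Mn(S)\le N(A)-k\,n(A)+k\delta+Mn(S).$$

Thus $N(I)-N(A)\le(k+M)n(S)+k\delta$, and Lemma 1 gives $n(S)\le L\delta/M$. For $C_1$ large enough,

$$r_k\ge n(A)-\delta\ge n(I)-CL^3/M^3>n(I)-M.$$

The $M+1$ integers $r_K\ge\dots\ge r_k$ therefore take at most $M$ values. So $r_j=r_{j+1}$ for some $K\le j<k$, with $t=r_0-r_j<M$. The set in Lemma 5 has $|F|\le jt\le L^{15/8}$. Lemma 4 now gives

$$t\le 4jt/L\le t/3,$$

so $t=0$. Hence $K$ generic tangent spaces are independent. Equivalently, the differential of

$$\Phi_I(v)=\Big(\sum_{k\le K}B_e(v^{(k)})\Big)_{e\subseteq I},\qquad v\in V_I^K,$$

generically has as its kernel exactly the vectors $(\xi_kv^{(k)})_{k\le K}$.

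### Step 2. Uniqueness over $\mathbb C$

Write $\Phi$ for the map with $I=\{1,\dots,L\}$. We claim that, for generic $v$, every solution of $\Phi(v')=\Phi(v)$ satisfies, after relabelling,

$$v'^{(k)}=\lambda_kg_kv^{(k)},\qquad g_k\in G,\quad\lambda_k^3=1.\tag{2}$$

Put $A=\{2,\dots,L-2\}$ and $\tau=\{1,L-1,L\}$. The set of $v$ for which the claim fails is constructible. It therefore suffices to fix a generic $v_A$ and prove the claim for generic $v_\tau$.

For $l\in\tau$, the coordinates of $\Phi$ indexed by triples $\{a,b,l\}$ with $a,b\in A$ have the form $\Lambda_l(v_A)v_l$, linear in $v_l\in V_l^K$. By Step 1 for $I=A\cup\{l\}$, the map $\Lambda_l(v_A)$ is generically injective.

Call $v_A$ *good* if the three maps $\Lambda_l(v_A)$ are injective and each binary quartic $v_2^{(k)}$ has nonzero discriminant. This condition is open and $G^K$-invariant. Where the discriminants are nonzero, stabilizers are finite, so the fibres of the affine quotient map $V_A^K\to(V_A/\!/G)^K$ are single orbits.

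The map $\Phi_A$ factors through this irreducible quotient, of dimension $K(n(A)-3)$. By Step 1 its image has the same dimension. The points that are not good form a proper closed subset of the quotient, whose image has smaller dimension. Hence, for generic $v_A$, the solutions of $\Phi_A(v_A')=\Phi_A(v_A)$ form finitely many $G^K$-orbits, all of them good.

Fix a representative $v_A'$ of one such orbit. If it extends to a solution of $\Phi(v')=\Phi(v)$, injectivity forces $v_l'=X_lv_l$ for $l\in\tau$, with linear maps $X_l$ independent of $v_\tau$. After this substitution, all equations are polynomial in $v_\tau$. Either they fail for generic $v_\tau$, which excludes the orbit, or they hold identically.

In the second case, apply Lemma 3 to the equation indexed by $\tau$. After relabelling the $v'^{(k)}$ and acting on them by $G$, the maps $X_1,X_{L-1},X_L$ are scalars $\lambda_k,\lambda_k',\lambda_k''$ on block $k$, with product one.

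Every $\{a,L-1,L\}$ with $a\in A$ is a triple. Its equation and nondegeneracy give $v_a'^{(k)}=\lambda_kv_a^{(k)}$. The triples with exactly one degree in $\tau$ then give

$$\lambda_k^3=\lambda_k'\lambda_k^2=\lambda_k''\lambda_k^2=1.$$

This proves (2).

### Step 3. Real shapes and proportions

Put $w^{(k)}=\pi_k^{1/3}(\beta_1^{(k)},\dots,\beta_L^{(k)})$. Define $w'$ from $\theta'$ in the same way, adding zero vectors if $K'<K$. For almost every $\theta$, the point $w$ is generic.

Equality of third moments gives $\Phi(w')=\Phi(w)$, so (2) holds. No $w'^{(k)}$ is then zero, so $K'=K$. The invariant quadratic form gives $|w'^{(k)}|^2=\lambda_k^2|w^{(k)}|^2$, which forces $\lambda_k=1$.

As both vectors are real, $\bar g_k^{-1}g_k$ fixes $w^{(k)}$. The components of degrees one and two are a generic vector and a generic traceless symmetric matrix, whose common stabilizer is trivial. Hence $g_k\in SO(3)$.

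Finally, for $1\le l\le L$, the moments determine

$$\sum_k\pi_k^{1/3}|w_l^{(k)}|^2\qquad\text{and}\qquad\sum_k\pi_k^{1/3}\beta_0^{(k)}|w_l^{(k)}|^2 .$$

The $L\times K$ matrix $(|w_l^{(k)}|^2)$ generically has rank $K$, so $\pi_k$ and $\beta_0^{(k)}$ are determined as well. This proves (a).

### Step 4. The converse

Each multiset of three degrees carries at most one cubic invariant. The invariants of degree at most three therefore span a space of dimension $L^3/12+O(L^2)$.

Almost every $\theta$ is a point of maximal rank of the polynomial map $m$. Near such a point the fibre is a manifold of dimension at least

$$K(L+1)^2+K-1-L^3/12-O(L^2).$$

For $K\ge L/12+C$ this exceeds $3K$, while an equivalence class has dimension at most $3K$. This proves (b). □

## B Proof of Theorem 2

The passage from moments to sample size follows [2].

(a) Since $h_j$ has degree at most three, $\mathrm E\|\hat m-m(\theta)\|^2=O(1/\nu)$. For all $k>K$,

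$$\mathrm{CRIT}(k)-\mathrm{CRIT}(K)\ge\log\nu-\nu\|\hat m-m(\theta)\|^2,$$

which is positive with probability tending to one.

For $k<K$, Theorem 1 shows that the compact set $m(\bar\Theta_k)$ misses $m(\theta)$. Hence $\mathrm{CRIT}(k)$ grows like $\nu$, while $\mathrm{CRIT}(K)=O_p(\log\nu)$.

When $\hat K=K$, we have $\|m(\hat\theta)-m(\theta)\|\le2\|\hat m-m(\theta)\|$. Compactness and Theorem 1 give the convergence of $\hat\theta$.

(b) Suppose $\theta$ and $\theta'$ share their moments of order less than $s$, where $s\ge2$. Subtract their common mean from the observations. Let $p,p'$ be the resulting densities of one observation, $\tilde m_j,\tilde m_j'$ the centred moments of the signals, and $\varphi$ the noise density. Jensen's inequality bounds $p/\varphi$ below, uniformly in $\sigma\ge1$. The Hermite expansion gives

$$\int\frac{(p-p')^2}{\varphi}=\sum_{j\ge s}\frac{\|\tilde m_j-\tilde m_j'\|^2}{j!\,\sigma^{2j}}=O(\sigma^{-2s}).$$

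So the $\chi^2$ divergence of one observation is $O(\sigma^{-2s})$, and the total variation between the samples tends to zero if $D/\sigma^{2s}\to0$.

There are only $L+2$ invariants of degrees one and two, so the argument of Step 4 always supplies an inequivalent $\theta'$ with $s=3$. Above the threshold, Theorem 1(b) supplies one with $s=4$. □

## C Supplementary Material

### Proof of Lemma 1

*Small sets.* There are $aL-a(a+1)/2$ pairs $1\le b<c\le L$ with $c-b\le a$. At most $a^2/4$ of them have $b+c<a$, and at most $8a$ use one of $a,1,L-1,L$. Hence each $a\in I$ lies in at least

$$a(L-3a/4-9)\ge(L/8-C)d_a$$

triples of $I$. At most $|S|d_a$ of these contain another element of $S$. This proves the lemma when $|S|\le L/100$.

*Large sets.* Otherwise $n(S)\ge|S|^2\ge cL^2$, so it suffices to prove $N(A)\le(L/12)n(A)+O(L^2)$ for every $A$. Replace each $a\in A$ by the interval $((a-1)/L,a/L]$. We must show that every finite union of intervals $E\subseteq[0,1]$ satisfies

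$$\operatorname{vol}\{(x,y,z)\in E^3:\ |x-y|\le z\le x+y\}\le\int_Ex\,dx.\tag{3}$$

Let $\alpha=|E|$, and let $x(h)$ be the point of $E$ with measure $h$ of $E$ to its right. The map $x(h)\mapsto h$ preserves measure and does not increase distances. Conditioning on the smallest side shows that the left side of (3) minus the right side is at most

$$\int_0^\alpha\phi(h,x(h))\,dh,\qquad \phi(h,x)=3h^2-3(h-x)_+^2-x,$$

with equality when $E$ is an interval.

As a function of $x$, $\phi$ increases up to $h-1/6$ and then decreases. The function $h+x(h)$ is nonincreasing, with values in $[\alpha,1]$, while $2h-1/6$ is increasing. Let $\gamma$ be the height at which their graphs cross, or $\gamma=\alpha+x(\alpha)$ if they do not cross. Then $\gamma-h$ lies between $x(h)$ and $h-1/6$ for every $h$. Replacing $E$ by $[\gamma-\alpha,\gamma]$ therefore does not decrease the integral.

For an interval $[\gamma t,\gamma]$, inequality (3) reads

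$$\gamma^3\big\{(1-t)^3-\tfrac12(1-2t)_+^3\big\}\le\tfrac12\gamma^2(1-t^2).$$

The braces equal $\frac12-3t^2(1-t)$ for $t\le\frac12$, and $(1-t)^3$ otherwise. The inequality holds in both cases. □

### Proof of Lemma 2

Give $V=V_A$ an $SO(3)$-invariant Hermitian product, and use it to identify cubics with symmetric tensors. The $B_e$ are then orthogonal, and we normalize them.

*Rescaling.* Multiplying each $v_a$ by $\exp(t_a)$ multiplies $B_e$ by $\exp(\sum_{a\in e}t_a)$ and preserves the rank. Let $P(t)$ be the orthogonal projection onto the rescaled $W$, written in the basis $(B_e)$. Let $\psi(t)$ be half the log Gram determinant of the rescaled image of a fixed basis of $W$. Then

$$\partial\psi/\partial t_a=\sum_{e\ni a}P_{ee}(t).$$

By the Cauchy–Binet formula, there is a constant $c_W$ with $\psi(t)\ge\sum_{e\in E}\sum_{a\in e}t_a-c_W$ for every set $E$ of triples whose coordinates form a basis of $W^*$.

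For $t\ge0$, choose $E$ greedily, in decreasing order of $\max_{a\in e}t_a$. By hypothesis, at least $Mn(S)$ members of $E$ meet each level set $S=\{a:t_a>s\}$. Integrating over $s>0$ gives $\psi(t)\ge M\sum_ad_at_a-c_W$.

Hence $\psi(t)-\frac M2\sum_ad_at_a$ attains its minimum on $t\ge0$, and its partial derivatives there are nonnegative. After this rescaling,

$$\sum_{e\ni a}P_{ee}\ge Md_a/2\qquad(a\in A).$$

*Partial traces.* Let $\Pi$ be the orthogonal projection of $V^{\otimes3}$ onto $W$. Let $\Pi_2$ be its partial trace over the last factor, and $\Pi_1$ its partial trace over the last two. By Schur's lemma, $\Pi_1$ is a scalar $\mu_a$ on $V_a$, with $3\mu_ad_a=\sum_{e\ni a}P_{ee}$. Since $a$ lies in at most $Ld_a$ triples,

$$M/6\le\mu_a\le L.$$

Split $\Pi_2$ according to the degree $c$ of the traced factor. The $c$th term is positive semidefinite with trace $\mu_cd_c$. Compare $\Pi$ with the projection onto all invariant tensors. This shows that the $c$th term is at most $d_c^{-1}$ times the projection onto the $V_c$-isotypic part of $V\otimes V$. These parts are mutually orthogonal, so in Schatten norms

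$$\|\Pi_2\|_2^2\le\sum_c\mu_c\le L^2.\tag{4}$$

*A Gaussian point.* The rank of the differentials of $W$ at $v$ equals the rank of

$$\Gamma(v)_{ii'}=\sum\Pi_{ijk,\,i'j'k'}\,\bar v_j\bar v_kv_{j'}v_{k'},$$

where subscripts now denote orthonormal coordinates. Let $x^1,\dots,x^4$ be independent standard complex Gaussian vectors, and take $v=(x^1+\dots+x^4)/2$. Put

$$\Gamma_1(v)_{ii'}=\sum(\Pi_2)_{ij,\,i'j'}\,\bar v_jv_{j'},\qquad H_{ii'}=\sum\Pi_{ijk,\,i'j'k'}\,\bar x^1_j\bar x^2_kx^3_{j'}x^4_{k'}.$$

Given $v$, the $x^s$ have mean $v/2$, and their cross-covariances are $-\frac14$ times the identity. Wick's formula and the symmetry of $\Pi$ give

$$\Gamma=2\Pi_1+4(\Gamma_1-\Pi_1)+16\,\mathrm E(H\mid v).$$

Multiply on both sides by $Q=\Pi_1^{-1/2}$, and write the result as $2\,\mathrm{Id}+H_1+H_2$. Both $H_1$ and $H_2$ are strict contractions on a subspace of codimension at most $\|H_1\|_2^2+\|H_2\|_4^4$. Therefore

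$$\dim\ker\Gamma\le\|H_1\|_2^2+\|H_2\|_4^4.\tag{5}$$

The variables $\bar v_jv_{j'}-\delta_{jj'}$ are orthonormal, so (4) gives $\mathrm E\|H_1\|_2^2\le CL^2/M^2$. By Jensen's inequality, $\mathrm E\|H_2\|_4^4\le16^4\,\mathrm E\|QHQ\|_4^4$.

*The fourth moment.* For independent standard complex Gaussians $\zeta_j$ and matrices $A_j$,

$$\mathrm E\Big\|\sum\zeta_jA_j\Big\|_4^4=\Big\|\sum A_jA_j^*\Big\|_2^2+\Big\|\sum A_j^*A_j\Big\|_2^2 .$$

The two terms are the values of $\|\cdot\|_4^4$ obtained by making $j$ a column index or a row index. Apply this identity four times. Then $\mathrm E\|QHQ\|_4^4$ is the sum of $\|\cdot\|_4^4$ over the sixteen flattenings of $\Pi$ in which $i$ indexes rows and $i'$ indexes columns, with $Q$ applied to these two indices.

In two flattenings, $i$ or $i'$ is alone on its side. The Gram matrix on that side is $\Pi_1$, which $Q$ turns into the identity. Each of the two contributes at most $(6/M)^2n(A)$.

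For the other fourteen, we show that $\|\cdot\|_4^4\le L^3$ before $Q$ is applied. Consider whether the primed and unprimed groups of indices are split between rows and columns.

- If neither group is split, the value is $\dim W\le L^3$.
- If exactly one is split, the Gram matrix is $\Pi_2$ or its transpose, and (4) applies.
- If both are split, each group has one index separated from its other two. Restrict these lone indices to $V_c$ and $V_{c'}$, and let $h_{cc'}$ be the squared Frobenius norm of the resulting block.

In the last case, note that $\Pi$ is invariant under separate rotations of the two groups. By Schur's lemma, distinct blocks have orthogonal row spaces and orthogonal column spaces. Each nonzero singular value of a block has multiplicity at least $d_cd_{c'}$. Also $\sum_{c'}h_{cc'}=\mu_cd_c\le Ld_c$, and symmetrically. The value is thus at most

$$\sum_{c,c'}\frac{h_{cc'}^2}{d_cd_{c'}}\le L\sum_{c,c'}\frac{h_{cc'}}{d_{c'}}\le L^3 .$$

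Applying $Q$ costs a factor of at most $(6/M)^4$. By (5), the expected dimension of the kernel is at most

$$C(L^2/M^2+L^3/M^4)\le CL^2/M^2.\qquad\square$$

### Proof of Lemma 3

Nondegeneracy makes $X,Y,Z$ invertible. The bilinear form $\Psi(\cdot,\cdot,z)$ is a direct sum of Hankel matrices. It has rank one exactly when a single $z^{(k)}$ is nonzero and acts as a multiple of evaluation at a point of $\mathbb P^1$. These vectors form $K$ cones over rational normal curves, each spanning its block, and $Z$ permutes the cones.

Every projective automorphism of a rational normal curve comes from $PGL_2$; see [13] for both classical facts. After composing with a permutation and an element of $G^K$, we may therefore assume that $Z$ is a scalar $\lambda_k''$ on block $k$. Then

$$\lambda_k''\,(Xx)^{(k)}(p)\,(Yy)^{(k)}(p)=x^{(k)}(p)\,y^{(k)}(p)\quad\text{for all }x,y,p.$$

So each functional $x\mapsto x^{(k)}(p)$ is an eigenvector of $X^{\mathrm T}$. Its eigenvalue is continuous in $p$, hence constant. Thus $X$ is scalar on each block, and so is $Y$. The displayed identity shows that the three scalars have product one. □

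The proof of Lemma 4 uses one more fact.

**Lemma 6.** *Let $\eta>0$ and $L\ge L_0(\eta)$. Let $\mathcal E$ be a set of at least $\eta Ld_l$ pairs $\{a,b\}$, each forming a triple with $l$. For generic $v$, the functionals $B_{\{a,b,l\}}(v_a,v_b,\cdot)$ with $\{a,b\}\in\mathcal E$ span $V_l^*$.*

*Proof.* It suffices to find one such $v$. Regard $\mathcal E$ as a graph, whose vertex degrees are at most $d_l$. If $d_l\le\eta L/2$, it has a matching of size $d_l$. By nondegeneracy, each edge of the matching can be used to enlarge the span.

Otherwise $|\mathcal E|\ge\eta^2L^2/2$. Let $A_1,A_2$ be disjoint vertex sets such that the edges between them have $s$ distinct differences $b-a$, with $a\in A_1$ and $b\in A_2$. We claim that these edges can raise the dimension of any given $U\subseteq V_l^*$ by $\min(s,\operatorname{codim}U)$.

Take $v_a=p^{2a}$ on $A_1$ and $v_b=q^{2b}$ on $A_2$. Identify $V_l^*$ with binary forms of degree $2l$. By (1), the functionals are nonzero multiples of $p^{2l-i}q^i$ for $s$ distinct values of $i$.

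The matrix $\binom ij$, with these $i$ and $0\le j<s$, is invertible. So as $q\to p$, their span tends to the space of forms divisible by $p^{2l+1-s}$. For $p$ off the zeros of the Wronskian of $U$, the orders of divisibility by $p$ in $U$ are $0,\dots,\dim U-1$. The limit space then meets $U$ in the least possible dimension, which proves the claim.

Put $h=\lceil100/\eta^4\rceil$. After any $\eta^2L/4$ vertices are deleted, at least $\eta^2L^2/4$ edges remain. Draw $h$ elements for each of $A_1,A_2$ independently and uniformly from $\{1,\dots,L\}$. The expected number of remaining edges between them is at least $\eta^2h^2/2$. Coincidences among the vertices or the differences have probability $O_h(1/L)$. So some choice, using only undeleted vertices, has $s\ge\eta^2h^2/4$.

We can repeat this $\lfloor\eta^2L/(8h)\rfloor$ times on fresh vertices. The values of $s$ then sum to more than $2L+1\ge d_l$. □

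### Proof of Lemma 4

We use only triples outside $F$. Let $J$ be the set of degrees in $(0.3L,0.6L]$, any three of which form a triple. Each $a\in J$ lies in at least $cL^2$ remaining triples of $J$. Lemma 2, with $M$ a small constant times $L$, shows that the generic kernel of the differential on $J$ has dimension at most an absolute constant $C_0$.

Every $l\in I\setminus J$ with $l\ge L/100$ forms remaining triples with at least $cL^2$ pairs from $J$. For instance, use pairs in $(0.5L,0.6L]$ at distance at most $L/100$. By Lemma 6, a kernel vector $u$ satisfies

$$u_l=X_lv_l,\tag{6}$$

where $X_l$ depends only on $(u_J,v_J)$ and vanishes if $u_J=0$.

Choose $C_0$ disjoint triples $\tau=\{l,l',l''\}$ with

$$l\in(0.1L,0.2L],\qquad l'\in(0.6L,0.7L],\qquad l''=l+l',$$

such that no member of $F$ contains both $l'$ and $l''$. This is possible because $F$ excludes at most $3|F|=o(L^2)$ choices. Adjoin these triples to $J$ one at a time. By (6), each new kernel injects into the preceding one. We show that the dimension falls unless the preceding kernel consists of infinitesimal rotations.

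Fix generic values of the preceding components of $v$. Suppose a kernel vector $u$ extends for generic $v_\tau$. After substituting (6), the equations hold identically in $v_\tau$.

The equation for $\tau$ says that $(X_l,X_{l'},X_{l''})$ lies in the Lie algebra of the group described in Lemma 3 with $K=1$. The three maps therefore differ by scalars from a common $\xi\in\operatorname{Lie}G$. Subtract $\xi v$ from $u$. The triples $\{a,l',l''\}$ and nondegeneracy now give $u_a=\lambda v_a$ for all $a\in J$, with a single scalar $\lambda$. A remaining triple $e\subseteq J$ gives $3\lambda B_e(v)=0$, so $\lambda=0$. By (6), the original $u$ was $\xi v$.

Thus every generic kernel vector on $I$ vanishes on $J$ after an infinitesimal rotation is subtracted. By (6), it then vanishes in every degree $l\ge L/100$.

A degree $l<L/100$ forms triples with at least $l(0.98L-3)\ge0.3Ld_l$ pairs from $[L/100,L-2]$. By Lemma 6, $u_l=0$ unless $F$ contains at least $Ld_l/4$ of these triples. The triples for different $l$ are distinct, so the exceptional degrees satisfy $\sum d_l\le4|F|/L$. The kernel therefore has dimension at most $3+4|F|/L$. □

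### Proof of Lemma 5

The first paragraph is the stationarity argument of [9, 10]. The spaces $T(v^{(0)})\cap U_j\subseteq T(v^{(0)})\cap U_{j+1}$ both have dimension $t$, so they coincide. By symmetry, any one of $v^{(1)},\dots,v^{(j)}$ can be replaced by a new generic point without changing the intersection. Replacing all of them in turn shows that the intersection is a rational function $Z(v^{(0)})$ of $v^{(0)}$ alone. The span of all generic $Z(v)$ is then contained in a generic $U_j$.

Multiplying the components $v_a$ by nonzero scalars $s_a$ multiplies coordinate $e$ by $\prod_{a\in e}s_a$. Both $T$ and $Z$ are equivariant under this torus, and its characters on the coordinates are distinct. The span of the $Z(v)$ is therefore a coordinate subspace $\mathbb C^F$.

Since $Z(v^{(0)})\subseteq\mathbb C^F\subseteq U_j$, we have $T(v^{(0)})\cap\mathbb C^F=Z(v^{(0)})$. So deleting $F$ lowers the rank by exactly $t$.

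Modulo $\mathbb C^F$, the space $T(v^{(0)})$ has dimension $r_0-t$ and meets $U_j$ only in zero. By symmetry, the images of $T(v^{(0)}),\dots,T(v^{(j)})$ are independent. Hence

$$|F|+j(r_0-t)=\dim U_j\le jr_0,$$

which gives $|F|\le jt$. □
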